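# A Coupling Proof for the Randomized BH Framework: FDR Control and the Embedding Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main theorem of the randomized Benjamini–Hochberg (BH) framework of Deng and Fu, together with its three embedding theorems. For false discovery rate control, we realize the conditional laws of the rejection count as one non-increasing random sequence. Such a sequence has at most one fixed point, and this fact replaces the telescoping sum of earlier proofs. For competition tests, a single bijection replaces the passage through random splits, random permutations and conformal theory. The proofs also cover tied scores, for which two of the original statements need a correction. As an application, we obtain global false discovery rate control when several groups of sub-competition statistics are pooled.

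**Keywords:** BH procedure, Competition test, Conformal test, Coupling, False discovery rate

## 1 Introduction

When many hypotheses are tested together, error is commonly measured by the false discovery rate (FDR) and controlled by the BH procedure (Benjamini and Hochberg, 1995). The usual guarantee requires super-uniform null p-values and positive regression dependence on a subset (PRDS; Benjamini and Yekutieli, 2001). Two other families of methods work without a known null distribution. Conformal methods rank each test score within a calibration sample (Bates et al., 2023; Marandon et al., 2024). Competition methods let each score compete with an artificial one (Elias and Gygi, 2007; Barber and Candès, 2015).

Deng and Fu (2026a), cited below as DF, placed all three approaches in one framework. Their main theorem (DF, Theorem 8) says that super-uniformity and PRDS are needed only for a null index drawn at random. Their embedding theorems (DF, Theorems 9–11) show that each approach meets this condition or a dominated form of it.

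The proofs of FDR control under PRDS that we know rest on a telescoping sum or on summation by parts. The shortest is that of Finner et al. (2009), as presented by Wang (2022). Blanchard and Roquain (2008, Lemma 3.2) isolate the underlying inequality. DF adapt this calculation to a random index. They carry it out again for competition tests, after a reduction through random splits, random permutations and the PRDS property of conformal p-values.

This paper makes three contributions.

*FDR control by coupling.* Under independence, the leave-one-out proof for BH ends by adding the probabilities of disjoint events. We show that a quantile coupling makes the corresponding events disjoint under randomized PRDS as well.

*Direct embeddings.* We add the random null index to the set of reference scores. Its rank in the enlarged set is uniform, and the other p-values increase with that rank. This proves the conformal and competition embeddings.

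*An application to sub-competition statistics.* DF note that their embedding argument does not reach general sub-competition statistics. The present argument gives FDR control for them, including when several groups are pooled.

Several ingredients are borrowed. The random index, the dominated formulation and the constructions being embedded are due to DF. Replacing one p-value by zero is the classical leave-one-out device (see Ferreira and Zwinderman, 2006; Wang, 2022), and quantile coupling is standard. Pooling a test score with the calibration scores is the known route to conformal PRDS (Bates et al., 2023; Marandon et al., 2024; Deng and Fu, 2026b). The steps we have not seen elsewhere are the fixed-point argument and the direct use of pooling for the competition embedding. No result of DF, and no earlier FDR or PRDS theorem, is assumed.

## 2 Preliminaries

### 2.1 Notation

The hypotheses are indexed by $[m]=\{1,\dots,m\}$. The null set is $\mathcal H_0$, of size $m_0=\pi_0m\ge1$, and its complement is $\mathcal H_1$. A rejection set $\mathcal R$ has
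$$\mathrm{FDP}=\frac{|\mathcal R\cap\mathcal H_0|}{|\mathcal R|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$

We write $\mathbf x_{-j}$ for $\mathbf x$ without its $j$th entry, and $\mathbf x^j_{(\cdot)}$ for $\mathbf x_{-j}$ sorted increasingly. Both operations preserve the coordinatewise order.

Since p-values here may exceed 1, non-decreasing sets are upward-closed Borel subsets of the whole orthant, as in the proofs of DF, with $\infty$ allowed as an entry. Monotonicity of a conditional probability in $t$ refers to those $t\in[0,\infty)$ at which the conditioning event has positive probability.

### 2.2 The classical BH procedure

**Definition 1 (Step-up procedure).** For $\mathbf x\in[0,\infty]^m$ and $\delta>0$, let
$$K(\mathbf x)=\max\bigl\{k\in\{0,\dots,m\}:\ \#\{i:x_i\le k\delta\}\ge k\bigr\}.$$
The step-up procedure with slope $\delta$ rejects $\{i:x_i\le K(\mathbf x)\delta\}$. The BH procedure at level $\alpha\in(0,1)$ is the case $\delta=\alpha/m$.

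By maximality, exactly $K(\mathbf x)$ hypotheses are rejected. The function $K$ is symmetric and non-increasing.

**Definition 2 (BH-validity).** A random vector $\mathbf P\in[0,\infty)^m$ is *BH-valid* if, for each $j\in\mathcal H_0$, we have $\mathbb P(P_j\le t)\le t$ for all $t\ge 0$, and $\mathbb P(\mathbf P\in D\mid P_j\le t)$ is non-decreasing in $t$ for every non-decreasing set $D$.

### 2.3 Conformal methods

**Definition 3 (Conformal p-values).** For test scores $\mathbf X\in\mathbb R^m$ and calibration scores $\mathbf Y\in\mathbb R^n$, set
$$P_j=\frac{1+\#\{l:Y_l\ge X_j\}}{n+1},\qquad j\in[m].$$

### 2.4 Competition methods

Each hypothesis has a score $W_j\ge0$ and a label $L_j\in\{0,1\}$. Let $R_+(w)$ and $R_-(w)$ count the indices with $W_j\ge w$ and label 1 or 0, respectively. The competition procedure with parameter $r>0$ finds the smallest $w\in\{W_j:L_j=1\}$ such that
$$r\{1+R_-(w)\}\le\alpha R_+(w),\tag{1}$$
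and rejects $\{j:L_j=1,\ W_j\ge w\}$. If there is no such $w$, it rejects nothing.

**Definition 4 (Competition statistics).** The pair $(\mathbf W,\mathbf L)$ are *competition statistics* with parameter $r$ if
$$\mathbb P(L_j=1\mid\mathbf W,\mathbf L_{-j})=\frac r{1+r}\qquad\text{for all }j\in\mathcal H_0.$$
They are *sub-competition statistics* if this holds with $\le$ in place of equality.

## 3 The randomized BH framework

### 3.1 Randomized BH-validity and FDR control

Let $J$ be uniform on $\mathcal H_0$ and independent of the data and of any auxiliary randomization.

**Definition 5 (Validity with a constant).** A pair of random vectors $\mathbf P\ge\mathbf Q$ in $[0,\infty]^m$ is *valid with constant $c$* if

- (a) $\mathbb P(Q_J\le t)\le ct$ for all $t\ge0$;
- (b) $\mathbb P(\mathbf P^J_{(\cdot)}\in D\mid Q_J\le t)$ is non-decreasing in $t$ for every non-decreasing set $D$.

The case $c=1$ is what DF call *dominated randomized BH-validity*. If also $\mathbf Q=\mathbf P$, then $\mathbf P$ is *randomized BH-valid*.

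**Theorem 1 (FDR control; DF, Theorem 8).** *If $(\mathbf P,\mathbf Q)$ is valid with constant $c$, then the step-up procedure with slope $\delta$ applied to $\mathbf P$ has*
$$\mathrm{FDR}\le c\,m_0\delta.$$
*Conditions (a) and (b) are needed only at $t=\delta,\dots,m\delta$. In particular, under randomized BH-validity, dominated or not, the BH procedure at level $\alpha$ has $\mathrm{FDR}\le\pi_0\alpha$.*

To see the idea, let $K^*$ be the number of rejections when $P_J$ is set to zero. Condition (b) says that the law of $K^*$ given $Q_J\le k\delta$ decreases stochastically in $k$. These laws are therefore the marginals of a single sequence $\kappa_1\ge\kappa_2\ge\cdots$. The FDR is at most $cm_0\delta$ times the expected number of solutions of $\kappa_k=k$, and there is never more than one solution. The full proof is in Section S1.

### 3.2 Embedding theorems

**Theorem 2 (Conformal tests; DF, Theorem 9).**

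*(i) A BH-valid vector whose null entries are identically distributed is randomized BH-valid.*

*(ii) Suppose $(\mathbf X_{\mathcal H_0},\mathbf Y)$ is exchangeable given $\mathbf X_{\mathcal H_1}$. Then the conformal p-values $\mathbf P$ are dominated randomized BH-valid for some $\mathbf Q$. If almost surely no null test score equals a calibration score, one can take $\mathbf Q=\mathbf P$.*

Unequal null distributions are handled by domination.

**Theorem 3 (Classical BH; DF, Theorem 10).** *Every BH-valid $\mathbf P$ is dominated randomized BH-valid for some $\mathbf Q$.*

For competition tests, let $\mathcal C=\{j\in\mathcal H_0:L_j=0\}$ and $N=|\mathcal C|$. In the notation of DF, $N=V_-(0)=m_0-V_+(0)$. Write $l\succ j$ if $W_l>W_j$, or if $W_l=W_j$ and $l<j$. For $L_j=1$, define
$$P_j=\frac{1+R_-(W_j)}{N+1},\qquad Q_j=\frac{1+\#\{l\in\mathcal C:l\succ j\}}{N+1}.\tag{2}$$
For $L_j=0$, put $P_j=Q_j=\infty$. Then $\mathbf P\ge\mathbf Q$. Finally, let
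$$E=\frac{1\vee R_+(0)}{r(N+1)},\qquad \mathbf P'=\mathbf P/E.$$
These are the quantities used by DF, except that our $\mathbf Q$ breaks ties.

**Theorem 4 (Competition tests; DF, Theorem 11).** *Let $(\mathbf W,\mathbf L)$ be competition statistics with parameter $r$.*

*(i) Given $N$, the pair in (2) is valid with constant $(m_0-N)/m_0$. In particular, it is dominated randomized BH-valid given $N$.*

*(ii) For $M=m$ or $M=1\vee R_+(0)$, the step-up procedure with critical values $k\alpha/M$ applied to $\mathbf P'$ has $\mathrm{FDR}\le\alpha$.*

The choice $M=m$ is BH on all hypotheses. The choice $M=1\vee R_+(0)$ is BH on those with label 1, which is the competition procedure. This equivalence is known (Nguyen et al., 2020; DF, Theorem 4; Lee et al., 2026), and we verify it at the end of Section S2.

**Remark 1 (Ties).** DF state their Theorems 9(ii) and 11 without mentioning ties, but some provision for them is necessary. Take two nulls and one calibration score, with $(X_1,X_2,Y_1)$ a uniformly random arrangement of $(2,1,1)$. Then $\mathbf P$ is uniform on $\{(\tfrac12,1),(1,\tfrac12),(1,1)\}$. The p-value other than $P_J$ is at least 1 with probability $1$ given $P_J\le\frac12$, but with probability $\frac23$ given $P_J\le1$. Thus (b) fails for $\mathbf Q=\mathbf P$.

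The same calculation applies to three null competition statistics with $\mathbf W=(2,1,1)$, given $N=1$, if $\mathbf Q$ does not break ties. Theorems 2 and 4 give the statements of DF when there are no ties, and give their FDR conclusions in all cases.

## 4 A theoretical application: integration of sub-competition statistics

Partition the hypotheses into fixed groups $g=1,\dots,d$, with sizes $m^g$ and parameters $r_g>0$. Let $R^g_-$ be the count $R_-$ within group $g$. Following Algorithm 1 of DF, for $j$ in group $g$ set
$$\widetilde P_j=\frac{r_g\{1+R^g_-(W_j)\}}{m^g}\ \text{ if }L_j=1,\qquad \widetilde P_j=\infty\ \text{ if }L_j=0.$$

**Theorem 5 (Integration).** *Suppose every null $j$ in group $g$ satisfies $\mathbb P(L_j=1\mid\mathbf W,\mathbf L_{-j})\le r_g/(1+r_g)$, where $\mathbf W$ and $\mathbf L$ comprise all groups. Then the BH procedure at level $\alpha$ applied to $\widetilde{\mathbf P}$ has $\mathrm{FDR}\le\alpha$.*

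For $d=1$ this is the known FDR bound for sub-competition statistics (DF, Theorem 3). For independent groups of competition statistics it is Theorem 15(i) of DF.

## 5 Discussion

The randomized BH framework rests on two elementary facts. A non-increasing sequence has at most one fixed point, which gives FDR control. Removing a lower score from a pool leaves larger p-values than removing a higher one, which gives randomized PRDS for conformal and competition tests.

Separate theorems for random weights and random sets of hypotheses are not needed for the embeddings. In the competition procedure, the weight $E$ and the random number of hypotheses combine into the slope $\alpha/\{r(N+1)\}$, which is constant given $N$.

---

# Supplementary Material

Section S1 proves FDR control, Section S2 the embedding theorems, and Section S3 the integration theorem. Section S4 compares the proofs with earlier ones.

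## S1 Proof of FDR Control

**Proof of Theorem 1.** Let $\mathcal R$ be the rejection set and $K=K(\mathbf P)=|\mathcal R|$. Let $K^*=K(0,\mathbf P^J_{(\cdot)})$, which is a non-increasing function of $\mathbf P^J_{(\cdot)}$.

If $J\in\mathcal R$, then $Q_J\le P_J\le K\delta$. In that case, replacing $P_J$ by zero changes none of the counts $\#\{i:P_i\le k\delta\}$ with $k\ge K$, so $K^*=K$.

Let $k$ range over the elements of $[m]$ with $\mathbb P(Q_J\le k\delta)>0$. Take one variable $U$, uniform on $(0,1)$, and put
$$\kappa_k=\min\{l:\ \mathbb P(K^*\le l\mid Q_J\le k\delta)\ge U\}.$$
Then $\kappa_k$ has the law of $K^*$ given $Q_J\le k\delta$. By (b), the probability in this definition is non-decreasing in $k$, so $\kappa_k$ is non-increasing in $k$. The events $\{\kappa_k=k\}$ are therefore disjoint. Using (a),
$$\mathbb E\left[\frac{\mathbf 1\{J\in\mathcal R\}}{K\vee1}\right]
\le\sum_k\frac{\mathbb P(Q_J\le k\delta,\ K^*=k)}{k}
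\le c\delta\sum_k\mathbb P(\kappa_k=k)\le c\delta.\tag{S1}$$
Since $J$ is uniform on $\mathcal H_0$ and independent of $\mathbf P$, the left side equals $\mathrm{FDR}/m_0$. ∎

## S2 Proofs of the Embedding Theorems

We check condition (b) by two kinds of averaging. First, if the null $Q_j$ are identically distributed, then $J$ remains uniform given $Q_J\le t$. Hence
$$\mathbb P(\mathbf P^J_{(\cdot)}\in D\mid Q_J\le t)=\frac1{m_0}\sum_{j\in\mathcal H_0}\mathbb P(\mathbf P^j_{(\cdot)}\in D\mid Q_j\le t).\tag{S2}$$
The second kind is an average over ranks.

**Lemma S1 (Uniform rank).** *Let $\rho$ be uniform on $[s]$ and independent of a random element $Z$. If the vector $\mathbf a(Z,k)$ is coordinatewise non-decreasing in $k$, then $\mathbb P(\mathbf a(Z,\rho)\in D\mid\rho\le t)$ is non-decreasing in $t$ for every non-decreasing set $D$.*

**Proof.** It is the average, over $k\in[s]$ with $k\le t$, of the non-decreasing sequence $\mathbb P(\mathbf a(Z,k)\in D)$. ∎

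### S2.1 Conformal Tests

**Proof of Theorem 2.** (i) Take $\mathbf Q=\mathbf P$. Condition (a) follows by averaging over $j$. Each set $\{\mathbf x:\mathbf x^j_{(\cdot)}\in D\}$ is non-decreasing, so each term on the right of (S2) is non-decreasing in $t$.

(ii) Break ties among the scores with independent uniform variables. For a null $j$, let $(n+1)Q_j$ be the rank of $X_j$ from the top among $X_j,Y_1,\dots,Y_n$. Put $Q_j=P_j$ for $j\in\mathcal H_1$. Then $\mathbf Q\le\mathbf P$, with equality if no null test score equals a calibration score.

Let $S_1\ge\dots\ge S_{n+1}$ be the sorted values of $X_J,Y_1,\dots,Y_n$. By exchangeability, $\rho=(n+1)Q_J$ is uniform on $[n+1]$ and independent of $Z=(J,\mathbf S,\mathbf X_{-J})$. This gives (a). For $i\ne J$,
$$(n+1)P_i=1+\#\{l:S_l\ge X_i\}-\mathbf 1\{S_\rho\ge X_i\}.$$
For fixed $Z$ this is non-decreasing in $\rho$, so Lemma S1 gives (b). ∎

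### S2.2 The Classical BH Procedure

As in DF, we use the distributional transform. If $P$ has distribution function $F$, and $\xi$ is uniform on $(0,1)$ and independent of $P$, then $F(P-)+\xi\{F(P)-F(P-)\}$ is uniform on $(0,1)$ (Rüschendorf, 2009).

**Proof of Theorem 3.** For a null $j$, let $F$ be the distribution function of $P_j$, and let $Q_j$ be its distributional transform. Then $Q_j\le F(P_j)\le P_j$, and (a) holds. Put $Q_j=P_j$ for $j\in\mathcal H_1$.

Fix a null $j$ and a non-decreasing set $D$, and write $A=\{\mathbf P^j_{(\cdot)}\in D\}$. By (S2), it suffices to show that the continuous function
$$h(u)=\mathbb P(A,\ Q_j\le u)/u,\qquad 0<u\le1,$$
is non-decreasing.

The event $\{P_j\le x\}$ is contained in $\{Q_j\le F(x)\}$, and both have probability $F(x)$. Thus $h(F(x))=\mathbb P(A\mid P_j\le x)$ whenever $F(x)>0$. By BH-validity and continuity, $h$ is non-decreasing on the closure in $(0,1]$ of the positive values of $F$.

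The rest of $(0,1]$ consists of the jump intervals $(F(x-),F(x))$. Given $P_j=x$, the variable $Q_j$ is uniform on this interval and independent of $A$, and no other value of $P_j$ puts $Q_j$ there. So $\mathbb P(A,\,Q_j\le u)$ is affine on the interval, and $h(u)=a+b/u$. This is constant if $F(x-)=0$. Otherwise it runs monotonically between its endpoint values, which are already in the right order. ∎

### S2.3 Competition Tests

**Proof of Theorem 4.** (i) Given $(\mathbf W,\mathbf L_{\mathcal H_1})$, changing one null label from 0 to 1 multiplies the probability of the label vector by $r$. Therefore
$$\mathbb P(\mathcal C=A\mid\mathbf W,\mathbf L_{\mathcal H_1})=\frac{r^{m_0-|A|}}{(1+r)^{m_0}},\qquad A\subseteq\mathcal H_0.\tag{S3}$$

Condition on $N=n$. If $n=m_0$, then $Q_J=\infty$ and there is nothing to prove. Otherwise, $Q_J$ is finite exactly when $J\notin\mathcal C$, an event of probability $c=(m_0-n)/m_0$. Condition on this event too.

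By (S3), $(\mathcal C,J)$ is now uniform over the pairs with $|\mathcal C|=n$ and $J\in\mathcal H_0\setminus\mathcal C$, whatever the value of $(\mathbf W,\mathbf L_{\mathcal H_1})$. Put
$$\mathcal S=\mathcal C\cup\{J\},\qquad \rho=1+\#\{l\in\mathcal S:l\succ J\}.$$
For each $\mathbf W$, the map $(\mathcal C,J)\mapsto(\mathcal S,\rho)$ is a bijection onto
$$\{\mathcal S\subseteq\mathcal H_0:|\mathcal S|=n+1\}\times[n+1].$$
Hence $\rho$ is uniform on $[n+1]$ and independent of $Z=(\mathcal S,\mathbf W,\mathbf L_{\mathcal H_1})$. Since $Q_J=\rho/(n+1)$, we obtain $\mathbb P(Q_J\le t\mid N=n)\le ct$, which is (a).

The finite entries of $\mathbf P^J_{(\cdot)}$ come from the nulls outside $\mathcal S$ and the non-nulls with label 1. This set of indices is determined by $Z$. For each such index $i$,
$$(n+1)P_i=1+\#\{l\in\mathcal H_1:L_l=0,\ W_l\ge W_i\}+\#\{l\in\mathcal S:W_l\ge W_i\}-\mathbf 1\{W_J\ge W_i\}.$$
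For fixed $Z$, only the last term varies, and $W_J$ is non-increasing in $\rho$. So $\mathbf P^J_{(\cdot)}$ is non-decreasing in $\rho$, and Lemma S1 gives (b).

(ii) The procedure is the step-up procedure on $\mathbf P$ with slope
$$\delta=\frac{\alpha E}{M}\le\frac{\alpha}{r(N+1)},$$
and $\delta$ is determined by $(N,\mathbf L_{\mathcal H_1})$. Conditioning on $\mathbf L_{\mathcal H_1}$ preserves (S3), so part (i) also holds given $(N,\mathbf L_{\mathcal H_1})$.

Let $p_n=\mathbb P(N=n)=\binom{m_0}{n}r^{m_0-n}/(1+r)^{m_0}$, with $p_{m_0+1}=0$. Theorem 1 gives
$$\mathbb E[\mathrm{FDP}\mid N=n,\mathbf L_{\mathcal H_1}]\le\alpha\,\frac{m_0-n}{r(n+1)}=\alpha\,\frac{p_{n+1}}{p_n}.$$
Thus $\mathrm{FDR}\le\alpha\sum_{n=0}^{m_0}p_{n+1}\le\alpha$. ∎

The last line is the binomial calculation of Barber and Candès (2015).

It remains to verify the equivalence mentioned after Theorem 4. For $M=1\vee R_+(0)$, the procedure is the step-up rule with slope $\alpha$ on the values $r\{1+R_-(W_j)\}$ with $L_j=1$. If $w$ satisfies (1), the $R_+(w)$ label-1 indices with $W_j\ge w$ have values at most $\alpha R_+(w)$, so all are rejected. Conversely, if $w$ is the lowest rejected score, then exactly these $R_+(w)$ indices are rejected, so $w$ satisfies (1).

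## S3 Proof of the Integration Theorem

The first step is the label flip of Barber et al. (2020), which DF also use in their flip-one proof.

**Proof of Theorem 5.** Let $f_j$ be the value of $\mathbf 1\{j\in\mathcal R\}/(|\mathcal R|\vee1)$ when the procedure is run with $L_j$ set to 1. It is a function of $(\mathbf W,\mathbf L_{-j})$. Let $\mathcal S_g$ be the set of nulls in group $g$ with label 0. The hypothesis gives
$$\mathrm{FDR}=\sum_{j\in\mathcal H_0}\mathbb E[L_jf_j]\le\sum_gr_g\,\mathbb E\Bigl[\sum_{j\in\mathcal S_g}f_j\Bigr].\tag{S4}$$

Fix $(\mathbf W,\mathbf L)$ and a group with $s=|\mathcal S_g|\ge1$. In this proof, draw $J$ uniformly from $\mathcal S_g$, and let $\rho$ be its rank from the top in $\mathcal S_g$ under $\succ$. Let $\mathbf P$ be the vector $\widetilde{\mathbf P}$ recomputed with $L_J$ set to 1.

Then $P_J\ge Q_J:=r_g\rho/m^g$, and (a) holds with $c=m^g/(r_gs)$. The other finite entries are
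$$P_i=\widetilde P_i-\frac{r_g}{m^g}\,\mathbf 1\{i\text{ is in group }g,\ W_J\ge W_i\},\qquad L_i=1.$$
They are non-decreasing in $\rho$, so Lemma S1 gives (b).

The derivation of (S1) used only $P_J\ge Q_J$, (a) and (b), and not the independence of $J$ and $\mathbf P$. With $\delta=\alpha/m$, it yields
$$\frac1s\sum_{j\in\mathcal S_g}f_j\le\frac{m^g}{r_gs}\cdot\frac\alpha m.$$
Substituting in (S4) gives $\mathrm{FDR}\le\sum_g\alpha m^g/m=\alpha$. ∎

## S4 Comparison with Earlier Proofs

| Result in DF | Proof in DF | Proof here |
|---|---|---|
| Theorem 8 | Two families of order-statistic level sets and a telescoping sum | One coupling and disjoint events, covering the dominated form too |
| Theorem 9 | Averaging and the conformal PRDS theorem | The same averaging and the known pooling argument, with ties allowed |
| Theorem 10 | Distributional transform, a derivative, and a limiting argument for its sign | The same transform and monotonicity of $a+b/u$ |
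| Theorem 11, validity | Lemmas 2–4, conformal PRDS, a rank-independence lemma, and a lift from $\mathbf Q$ to $\mathbf P$ | The bijection $(\mathcal C,J)\leftrightarrow(\mathcal S,\rho)$ |
| Theorem 11, FDR | The level-set and telescoping argument repeated with random weights | Theorem 1 with a different slope |

The shortest earlier route to Theorem 8 of DF is to permute the nulls at random, as DF remark, and then apply the argument of Finner et al. (2009). That route still needs a leave-one-out step, because (b) concerns only the other p-values. It then bounds each conditional point probability by a difference of tail probabilities and sums the differences.

Section S1 uses the same instances of PRDS, but needs neither the permutation nor the differences. It is the proof for independent p-values with one coupling inserted. Since the classical argument was already short, the gain there is mainly one of structure. The largest saving in length is in the competition embedding.
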